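# The Exponent of Planning on Graphs: Matching Bounds for Directed Acyclic MDPs under SETH

Claude

*Autonomous unpublished manuscript*

## Abstract

A Directed Acyclic Markov Decision Process (DAMDP) places a state and an action at every node of a layered graph. Robert, Faisal and Pike-Burke showed that this structure reduces the regret of posterior sampling, but their planner still enumerates the joint states and actions of each layer. We determine how far that cost can be reduced in two regimes, assuming the randomised Strong Exponential Time Hypothesis (SETH).

First, we fix any graph with a single sink and let the atomic spaces grow. Given query and sample access to the model, the optimal exponent of planning to a small constant accuracy is the value of an explicit maximum flow problem on the graph. The lower bound holds even when all nodes of equal in-degree share their dynamics.

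Second, we fix suitably large atomic spaces and let the graph grow. At inverse-polynomial accuracy, the optimal exponent is a parameter that we call the coupling width, up to a factor arbitrarily close to one. This holds for every efficiently constructible bounded-degree family with one graph of each coupling width, provided one layer may be stretched into paths.

One sampling-based planner attains both upper bounds.

## 1 Introduction

Structure in a Markov Decision Process can save data, computation, or both. Robert, Faisal and Pike-Burke (2025), henceforth RFP, introduced DAMDPs to model systems such as flow networks and wind farms, in which the same local dynamics recur across a graph. Their algorithm, PSGRL, has a regret bound whose exponent depends only on the in-degree.

They obtain no such saving in computation. In each episode PSGRL solves a sampled model by backward induction, at cost $O(H|\mathcal A||\mathcal S|^2)$ (their Remark 4.3). If there are $X$ states and $Y$ actions per node and $W$ nodes in the widest layer, this is $O(HX^{2W}Y^W)$. We ask which exponent is needed on a given graph.

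Take the $W\times W$ diamond of their experiments, with $W\ge3$ and $X=Y$. Their regret bound becomes informative after about $X^5$ episodes, and their planner takes about $X^{3W-1}$ steps. We show that $X^{2W+o(1)}$ steps suffice for any constant accuracy. Under SETH, no smaller exponent achieves accuracy better than $1/(16W)$. On other graphs, the optimal time is far below the number of state-action pairs of a layer.

**Contribution:** We define two graph parameters, the control capacity $\kappa$ and the coupling width $\omega$, and give a planner whose running time is governed by them (Theorem 4.1). Our main result is that, under SETH, the exponent $\kappa$ is optimal on *every* fixed single-sink graph, with no modification of the graph (Theorem 5.1). This covers all graphs allowed by Definition 2.2 of RFP. For fixed dynamics on growing bounded-degree graphs, we prove that $\omega$ is optimal once a layer may be stretched (Theorem 5.2). In both settings, a learner that uses less time must have linear regret (Corollary 5.3).

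## 2 Background

### 2.1 Directed Acyclic Markov Decision Processes

A *layered graph* $G$ has $n$ nodes, divided into ordered layers $L_1,\dots,L_H$. Edges go from one layer to the next, and every node outside $L_1$ has a parent. We write $n_t=|L_t|$ and $W=\max_tn_t$. A *sink* is a node without children.

Each node $v$ has a state in a set $\mathcal X$ of size $X$ and an action space of size at most $Y$. First-layer states are drawn independently from distributions $\rho^v$. At time $t$, the agent sees all states in $L_t$ and chooses all actions in $L_t$. The nodes of $L_{t+1}$ then draw their states independently. The law of a node's state depends on its *context*, the ordered list of its parents' states and actions.

We keep the sharing rules of RFP. Nodes whose parents have the same action spaces use the same transition table. Nodes with the same action space use the same reward table. With a single action space, there is thus one reward table, and one transition table for each in-degree.

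Mean rewards $r_v(x,y)$ are nonnegative and sum to at most one in each layer. Our hard instances have no reward noise. We write $V^*$ for the optimal expected return. Allowing randomised or history-dependent policies does not change $V^*$ (Puterman, 2014, ch. 4).

### 2.2 Computational model

An algorithm is given $G$. In one step it may read any table entry, or draw a sample from any transition row or initial distribution. Algorithms may be randomised, with error probability at most $1/3$.

**Hypothesis 2.1** (Randomised SETH; Impagliazzo & Paturi, 2001). There is no $\gamma>0$ such that, for every $k$, satisfiability of $k$-CNF formulas on $\nu$ variables can be decided in randomised time $O(2^{(1-\gamma)\nu})$.

We also use the following result.

**Lemma 2.2** (Sparsification; Impagliazzo, Paturi & Zane, 2001). *For every $k$ and $\gamma>0$ there is a constant $c$ with the following property. Any $k$-CNF on $\nu$ variables can be rewritten, in time $2^{\gamma\nu}\mathrm{poly}(\nu)$, as a disjunction of at most $2^{\gamma\nu}$ $k$-CNFs on the same variables, each with at most $c\nu$ clauses.*

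## 3 Two Measures of a Graph

The first measure counts how many bits of the agent's choosing can be present in one layer. Fix positive integers $\alpha,\beta$, and think of $X=2^{\alpha q}$ and $Y=2^{\beta q}$ with $q$ large.

**Definition 3.1** (Control capacity). Build a network with two vertices for each node $v$: a state vertex $x_v$ of capacity $\alpha$, and an action vertex $y_v$ of capacity $\beta$. For each edge $u\to v$ of $G$, add uncapacitated arcs $x_u\to x_v$ and $y_u\to x_v$. Let $\varphi_t$ be the maximum flow from the set of all action vertices to $\{x_v:v\in L_t\}$. The control capacity is
$$\kappa=\max_{1\le t\le H}\,(\varphi_t+\beta n_t).$$

Thus $\kappa\le(\alpha+\beta)W$, and $\kappa$ can be found by $H$ maximum flow computations.

The second measure counts how many nodes of a layer remain connected through later layers.

**Definition 3.2** (Coupling width). A *block at time $t$* is a connected component $C$ of the undirected graph induced by $L_t\cup\dots\cup L_H$. Its *front* is $F(C)=C\cap L_t$. The coupling width $\omega(G)$ is the largest size of a front.

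The fronts are nonempty and partition the nodes, so there are at most $n$ blocks. A single-sink graph has one block at each time, so $\omega=W$. A tree directed away from its root has $\omega=1$.

**Definition 3.3** (Stretch). A stretch of $G$ replaces all nodes of one layer by disjoint directed paths of a common length. Incoming edges enter the first node of a path, and outgoing edges leave the last.

Stretching preserves $W$, $\omega$, the number of sinks and any positive bound on in-degrees and out-degrees. It also maps trees to trees.

## 4 Sampled Dynamic Programming on Graphs

For a block $C$ at time $t$, write $C'\prec C$ if $C'$ is a block at time $t+1$ contained in $C$. All parents of $F(C')$ then lie in $F(C)$. Our planner treats blocks separately, reuses its samples, and evaluates only the states it reaches.

---

**Algorithm 1** Sampled planning on a DAMDP

**Input:** accuracy $\epsilon$. Put $\eta=\epsilon/(2Hn)$ and $J=\big\lceil \tfrac{H^2}{2\eta^2}\ln\big(2n(XY)^\omega/\epsilon\big)\big\rceil$.

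1. For each node $v$, index $j\le J$ and context $c$, let $\psi_{v,j}(c)$ be an independent sample of the state of $v$ given $c$. Draw it when first needed and store it. First-layer nodes have the empty context.
2. Given states $s$ and actions $a$ on $F(C)$, and $C'\prec C$, let $\psi_{C',j}(s,a)$ be the resulting list of $j$-th samples on $F(C')$.
3. Evaluate the following on demand, storing each value of $\hat V_C$:
$$\hat Q_C(s,a)=\sum_{v\in F(C)}r_v(s_v,a_v)+\sum_{C'\prec C}\frac1J\sum_{j=1}^J\hat V_{C'}\big(\psi_{C',j}(s,a)\big),\qquad \hat V_C(s)=\max_a\hat Q_C(s,a).$$

**Output:** the estimate $\sum_{C\text{ at time }1}\frac1J\sum_j\hat V_C(\psi_{C,j})$, where $\psi_{C,j}$ lists the $j$-th initial samples, and the policy that maximises $\hat Q_C$ on each front.

---

**Theorem 4.1.** *Let $0<\epsilon\le1/3$. With probability at least $1-\epsilon$, the estimate is within $\epsilon$ of $V^*$ and the policy is $\epsilon$-optimal. Computing the estimate, or the policy's action at a given state, takes time:*

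*(a) $(XY)^{\omega}\,\mathrm{poly}(n,\log(XY),1/\epsilon)$ on every graph;*

*(b) $2^{\kappa q}\,\mathrm{poly}(q/\epsilon)$ on a fixed single-sink graph with $X=2^{\alpha q}$ and $Y=2^{\beta q}$, where the polynomial depends on $G,\alpha,\beta$.*

The proof is in Appendix B. For (b), fixing the sample indices makes the dynamics deterministic. The states of a layer are then a function of the values on a minimum cut.

*Remark* 4.2. Algorithm 1 can replace the exact planner in PSGRL. Its expected suboptimality in the sampled model is at most $(1+H)\epsilon$. This amount per episode is added to the model-error term in the regret decomposition of RFP.

## 5 Lower Bounds for Planning on Graphs

### 5.1 A fixed graph with growing atomic spaces

For $v\notin L_1$, let $\theta(v)$ be the number of nodes, including $v$, that have the same parents as $v$. Put
$$c_G=\frac1W\prod_{v\notin L_1}\frac1{\theta(v)}.$$

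**Theorem 5.1.** *Assume SETH. Fix a single-sink layered graph $G$, positive integers $\alpha,\beta$, and $\delta>0$. For DAMDPs on $G$ with $X=2^{\alpha q}$ and $Y=2^{\beta q}$, no algorithm running in time $O(2^{(\kappa-\delta)q})$ distinguishes $V^*=c_G$ from $V^*\le c_G/2$. This holds even with a single action space.*

Together with Theorem 4.1(b), this shows that the optimal exponent is exactly $\kappa$ for every constant accuracy $\epsilon<c_G/4$.

The proof is in Appendix C. A maximum flow carries an assignment, together with a short certificate that it satisfies a formula, into the critical layer. The difficulty is to check it. Later layers may be too narrow to hold the assignment, and nodes share no random bits. We therefore sketch each part of the assignment at an independently chosen set of points. The sets are large enough to intersect, yet small enough for all the sketches to fit in one node.

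### 5.2 Fixed atomic dynamics on growing graphs

When $X$ is constant, a node cannot store a sketch, or even the name of a test. A different construction is needed.

**Theorem 5.2.** *Assume SETH. For every $d\ge2$ and $\delta\in(0,1)$, there is a finite collection of atomic spaces and transition tables with the following property.*

*Let $(G_w)_{w\ge1}$ be any sequence of layered graphs, constructible in time $\mathrm{poly}(w)$, with in-degrees and out-degrees at most $d$ and with $\omega(G_w)=w$. Let $\sigma_w$ be the number of sinks of $G_w$. For DAMDPs built from the collection on stretches of the graphs $G_w$, no algorithm running in time*
$$(XY)^{(1-\delta)w}\,\mathrm{poly}(n)$$
*distinguishes $V^*=1$ from $V^*\le1-1/(2\sigma_w)$.*

Since $\sigma_w\le n$, Theorem 4.1(a) solves this problem in time $(XY)^w\mathrm{poly}(n)$. For single-sink families, the gap is between $1$ and $1/2$. In this construction $X$ is much larger than $Y$, whereas Theorem 5.1 covers every positive rational ratio $\log X/\log Y$.

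The proof is in Appendix D. The agent names a test by the *time* at which it acts on each path. A random challenge, which must be answered at the next step, forces it to name the same test on all paths.

### 5.3 Consequences for learning

Let $\Delta$ be the gap in the relevant theorem, either $c_G/2$ or $1/(2\sigma_w)$.

**Corollary 5.3.** *Assume SETH, and take the setting of Theorem 5.1 or 5.2. No learner can, on every instance, play $K$ episodes within the total time excluded by that theorem and have expected regret at most $\Delta K/4$. This holds even if the learner is given the true model and chooses $K\ge1$ before play.*

*Proof.* Let $v_+$ be the larger of the two thresholds. The learner's expected average return is at least $v_+-\Delta/4$ in one case and at most $v_+-\Delta$ in the other. Returns in the hard instances lie in $[0,1]$. Hence $O(\Delta^{-2})$ independent simulations distinguish the cases, contradicting the theorem. ∎

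*Remark* 5.4. The reduction also gives information without SETH. Suppose that, for some $k$, randomised $k$-SAT admits no exponent below $s$. Then Appendix C excludes every planning exponent below $s\kappa$. Under the weaker randomised Exponential Time Hypothesis, $\kappa$ is therefore correct up to one universal constant factor on all single-sink graphs.

## 6 Examples

Let $X=Y$, so $\alpha=\beta=1$. The table lists exponents of $X$. We charge the planner of RFP $\max_t|\mathcal S_t||\mathcal A_t||\mathcal S_{t+1}|$ steps. That planner is exact, whereas $\kappa$ concerns constant accuracy.

| Graph | RFP planner | State-action pairs of widest layer | $\kappa$ |
|---|---|---|---|
| Chain, $H\ge2$ | $3$ | $2$ | $2$ |
| $W\times W$ diamond, $W\ge3$ | $3W-1$ | $2W$ | $2W$ |
| Complete binary tree with $W\ge2$ leaves, directed to its root | $5W/2$ | $2W$ | $W$ |

**Diamonds.** The upper half has nodes $(t,i)$ with $i\le t\le W$. For $t<W$, node $(t,i)$ has children $(t+1,i)$ and $(t+1,i+1)$. The paths $y_{(W-1,i)}\to x_{(W,i+1)}$ for $i<W$, together with $y_{(W-2,1)}\to x_{(W-1,1)}\to x_{(W,1)}$, are disjoint. Hence $\varphi_W=W$ and $\kappa=2W$. Only the two children of the root have identical parents, so $c_G=1/(4W)$. The tables have $O(X^5)$ entries, so the result also holds when they must be read in full.

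**Converging trees.** The widest layer comes first, where $\varphi_1=0$. Every later layer has at most $W/2$ nodes, so $\kappa=W$. The optimal time is the square root of the number of state-action pairs. Stretching the first layer by one edge doubles $\kappa$ without changing the width or the treewidth.

**Large state spaces.** If $\alpha\ge\beta n$, every action can be routed to the sink, and $\kappa=\beta n$. The exponent then no longer depends on $X$.

## 7 Related work

Hardness of planning in succinctly described MDPs is classical, including hardness of approximation (Littman, Goldsmith & Mundhenk, 1998; Lusena, Goldsmith & Mundhenk, 2001). Atserias & Oliva (2014) show that quantified Boolean formulas remain PSPACE-complete at bounded pathwidth. These results let the reduction choose the graph and do not identify an exponent. Chatterjee et al. (2018) prove fine-grained lower bounds for reachability objectives in explicitly given models. Mauá, de Campos & Zaffalon (2012) give an approximation scheme for influence diagrams with bounded domains and bounded treewidth. Their treewidth includes observation arcs, so it is large when a whole layer is observed.

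The closest results in form are the lower bounds for arbitrary graph classes of Marx (2010), for constraint satisfaction, and of Kwisthout & Bodlaender (2009), for probabilistic inference. Both lose a logarithmic factor in the exponent. We know of no earlier result that gives the exact exponent of stochastic planning on every single-sink dependency graph.

Several of our tools are borrowed. Algorithm 1 combines sparse sampling (Kearns, Mansour & Ng, 2002), reuse of random draws (Ng & Jordan, 2000) and elimination in temporal order (Jensen, Jensen & Dittmer, 1994). Lemma C.1 adapts the protocol of Aaronson & Wigderson (2009). Its use for fine-grained inapproximability is due to Abboud, Rubinstein & Williams (2017), with a multiparty extension by Karthik, Laekhanukit & Manurangsi (2019). Replacing shared randomness by intersecting samples is familiar from simultaneous-message protocols (Ambainis, 1996). Lemma D.1 is an instance of the sum-check protocol (Lund et al., 1992). Our contribution is the flow formula, its realisation on arbitrary single-sink graphs with shared tables, and the timing construction behind Theorem 5.2.

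## 8 Conclusion

Under SETH, the cost of approximate planning on a fixed single-sink DAMDP is set by the amount of control that can flow into one layer. For fixed dynamics on stretched bounded-degree families, it is set by the coupling width. These are worst-case statements, and particular flow or wake models may be easier.

Two cases remain open: fixed graphs with several sinks, and growing families without stretching. The second needs a different parameter. For example, take two layers in which each lower node joins two consecutive upper nodes. Then $\omega=W$, but the best action at any initial state can be found by dynamic programming along the resulting path.

## A Notation

| Symbol | Description |
|---|---|
| $n,\ H,\ W$ | Number of nodes, number of layers, size of the widest layer |
| $X,\ Y$ | Sizes of the atomic state and action spaces |
| $\varphi_t,\ \kappa$ | Flow into layer $t$, control capacity |
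| $C,\ F(C),\ \omega$ | Block, its front, coupling width |
| $\nu,\ k$ | Number of variables and clause length, with $k\ge3$ |
| $z,\ N$ | Bit string stored in a hard instance, and its length |

## B Proof of Theorem 4.1

**Decomposition.** Define $Q_C$ and $V_C$ by the recursion of Algorithm 1, with exact expectations in place of averages. Then $0\le V_C\le H$. The optimal Q-function at time $t$ is
$$Q_t^*(s,a)=\sum_{C\text{ at time }t}Q_C\big(s_{F(C)},a_{F(C)}\big).$$
This follows by backward induction. Each block at time $t+1$ lies in exactly one block at time $t$, whose front contains the parents of its own front. Distinct fronts have disjoint actions, so the maximum of the sum is the sum of the maxima.

**Accuracy.** For fixed $(C',s,a)$, the lists $\psi_{C',j}(s,a)$, $j\le J$, are independent draws from the true transition law. Consider the average of the *true* function $V_{C'}$ over these draws. Including the initial distributions, there are at most $n(XY)^\omega$ such averages. By Hoeffding's inequality, with probability at least $1-\epsilon$ all of them are within $\eta$ of their means.

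On this event, induction bounds $|\hat Q_C-Q_C|$ by $\eta$ times the number of blocks strictly below $C$. The final estimate therefore has error at most $n\eta\le\epsilon$. Likewise, $\sum_C\hat Q_C$ is uniformly within $n\eta$ of $Q_t^*$. A greedy action loses at most $2n\eta$ in $Q^*_t$, so the policy loses at most $2Hn\eta=\epsilon$.

**Time (a).** Apart from recursive calls, evaluating one pair $(C,s)$ costs $Y^{|F(C)|}$ times a polynomial in $n$, $J$ and $\log(XY)$. There are at most $nX^\omega$ pairs.

**Time (b).** Now each front is a whole layer. Start the recursion from a given state in layer $t_0$, and fix one sample index for each subsequent layer. Each later state is then a deterministic function of its parents' states and actions.

Fix $t\ge t_0$. By the max-flow min-cut theorem, some vertex set $Z$ of capacity $\varphi_t$ meets every path from an action vertex to $\{x_v:v\in L_t\}$. Call a vertex *shielded* if every path to it from an action vertex meets $Z$. Paths of length zero are included. A shielded vertex outside $Z$ must be a state vertex, and all its in-neighbours are shielded.

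The states in layer $t_0$ are fixed. By induction over layers, the values on $Z$ in layers $t_0$ onwards determine every shielded vertex in those layers. In particular, they determine all states of $L_t$.

There are at most $2^{q\varphi_t}$ assignments to $Z$. Summing over the sample indices, including the initial one when estimating $V^*$, the recursion visits at most $J^H2^{q\varphi_t}$ states in layer $t$. Each has at most $2^{q\beta n_t}$ actions. Since $G$ is fixed, $J^H=\mathrm{poly}(q/\epsilon)$. ∎

## C Proof of Theorem 5.1

### C.1 A certificate checked by linear sketches

**Lemma C.1.** *Fix $k$ and $c$. Given a $k$-CNF with $\nu$ variables and at most $c\nu$ clauses, one can construct in polynomial time:*

- *a length $N=\nu+O(\sqrt\nu\log\nu)$ and a prime $\ell=\Theta(\sqrt\nu)$;*
- *for each $\tau\in\mathbb F_\ell$, a matrix $A_\tau$ over $\mathbb F_\ell$ with $N$ columns and $O(\sqrt\nu)$ rows, and a polynomial-time check that depends on $z\in\{0,1\}^N$ only through $A_\tau z$.*

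*If the formula is satisfiable, some $z$ passes all checks. Otherwise, every $z$ fails at least $\ell/2$ checks.*

*Proof.* Put $h=\lceil\sqrt{c\nu}\rceil$ and choose a prime $\ell\in(2kh,4kh]$. Repeating clauses and literals if necessary, arrange the clauses in an $h\times h$ array, each with exactly $k$ literals.

For an assignment $u$, let $\Lambda_{g,j}$ be the polynomial of degree below $h$ whose value at $i\in\{1,\dots,h\}$ is $1$ if literal $j$ of clause $(g,i)$ is false, and $0$ otherwise. Define
$$\Psi_u=\sum_{g=1}^h\prod_{j=1}^k\Lambda_{g,j},\qquad \Pi(T)=\prod_{i=1}^h(T-i).$$
The value $\Psi_u(i)$ counts the violated clauses in column $i$, and this count is below $\ell$. So $u$ satisfies the formula exactly when $\Psi_u=\Pi R$ for some $R$ of degree below $(k-1)h$.

Let $z$ consist of $u$ and the coefficients of a polynomial $R$ of that degree, written in binary and read modulo $\ell$. Check $\tau$ is the equation $\Psi_u(\tau)=\Pi(\tau)R(\tau)$. It uses only the $kh+1$ values $\Lambda_{g,j}(\tau)$ and $R(\tau)$. These are affine functions of $z$, and we let $A_\tau$ be their linear part.

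A satisfying assignment with its quotient $R$ passes every check. If $u$ is not satisfying, then $\Psi_u-\Pi R$ is nonzero and has degree below $kh<\ell/2$. ∎

### C.2 Routing and checking the certificate

We first allow each node its own transition rule. Choose $t$ with $\varphi_t+\beta n_t=\kappa$, and put $q'=\lceil N/\kappa\rceil$. Each state is a *payload* of $\alpha q'$ bits. We use $\beta q'$ bits of each action.

**Routing.** Multiply an integral maximum flow into layer $t$ by $q'$, and decompose it into $\varphi_tq'$ unit paths. At most $\alpha q'$ paths use any state vertex, and at most $\beta q'$ start at any action vertex. Give each path its own bit position at each of its vertices. A state copies that bit from the preceding vertex of the path, which is the state or action of a parent.

Together with the actions in layer $t$, this places $\kappa q'\ge N$ freely chosen bits in the states and actions of that layer. Designate $N$ of them as $z$. For $v\in L_t$, let $z_v$ agree with $z$ on the bits held by $v$ and be zero elsewhere. Then $z=\sum_{v\in L_t}z_v$.

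**Checking.** If $t=H$, the sink holds all of $z$. It accepts exactly when every check passes, so acceptance is achievable if and only if the formula is satisfiable.

Suppose $t<H$. For each $v\in L_t$, fix a directed path from $v$ to the sink. The first node after $v$ on this path draws a uniformly random set $S_v\subseteq\mathbb F_\ell$ of size
$$D=\big\lceil\ell^{\,1-1/(2W)}\big\rceil,$$
independently for different $v$. It stores the sketch $\{(\tau,A_\tau z_v):\tau\in S_v\}$. Later nodes of the path copy the sketch.

A sketch has $O(D\sqrt\nu\log\nu)=O(\nu^{1-1/(4W)}\log\nu)$ bits. A node carries at most $W$ sketches, while its payload has $\Theta(\nu)$ bits. So the sketches fit for large $\nu$.

For each $\tau\in S=\bigcap_vS_v$, the sink can compute $A_\tau z=\sum_vA_\tau z_v$. It accepts if all these checks pass, and it rejects malformed payloads. If the formula is satisfiable, the agent can make it accept with probability one.

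Suppose the formula is unsatisfiable. The string $z$ is fixed before any $S_v$ is drawn. Condition on $z$, and let $U$ count the failed checks that lie in $S$. Then
$$\mathbb EU\ge\frac\ell2\Big(\frac D\ell\Big)^{n_t}\ge\frac{\sqrt\ell}2.$$
For $\tau\ne\tau'$, we have $\Pr(\tau,\tau'\in S_v)=\frac{D(D-1)}{\ell(\ell-1)}\le(D/\ell)^2$. The events $\{\tau\in S\}$ thus have nonpositive pairwise covariances, and $\operatorname{Var}U\le\mathbb EU$. By Chebyshev's inequality, the sink accepts with probability
$$\Pr(U=0)\le2/\sqrt\ell\le1/2$$
for large $\nu$.

### C.3 Sharing the tables

We now implement these rules with a single action space. Put $q=q'+\lceil\log_2(n+1)\rceil$. A state is either $\bot$ or a pair consisting of a *label*, which is a node of $G$, and a payload. This needs $n2^{\alpha q'}+1\le2^{\alpha q}$ values. Spare states behave like $\bot$, and spare action bits are ignored. First-layer nodes start with their own labels and zero payloads.

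All nodes of a given in-degree use the following rule. If a parent is in state $\bot$, output $\bot$. Otherwise, find the nodes of $G$ whose ordered parent list equals the list of labels in the context. If there are none, output $\bot$. If there are some, choose one uniformly as the new label, and generate the payload by that node's rule from Section C.2.

The common reward is $1/W$ if the label is the sink and the sink's acceptance condition holds. It is zero otherwise.

By induction, any label in a layer names a node of that layer. Hence only the actual sink can earn reward. If a node carries its own label, so do its parents, because the ordered lists must match. Every other node is an ancestor of the sink. Reward is therefore possible only when all nodes carry their own labels.

A policy, restricted to correctly labelled states, is a policy for Section C.2, and every policy there arises in this way. Each correctly labelled trajectory has $\prod_{v\notin L_1}\theta(v)^{-1}$ times its probability in Section C.2. It follows that $V^*=c_G$ for satisfiable formulas, and $V^*\le c_G/2$ for unsatisfiable ones.

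### C.4 Running time

Each table entry can be computed, and each row sampled, in (expected) time $\mathrm{poly}(\nu)$. Indeed, the only random choices are uniform labels and uniform subsets, and both are recorded in the new state. Also $q=\nu/\kappa+o(\nu)$.

Suppose the excluded algorithm exists, where we may take $\delta<\kappa$. Apply Lemma 2.2 with $\gamma=\delta/(2\kappa)$. Decide each resulting formula by a majority of $O(\nu)$ runs of the algorithm. The total time is
$$2^{\gamma\nu}\,2^{(\kappa-\delta)q}\,\mathrm{poly}(\nu)=2^{(1-\delta/(2\kappa))\nu+o(\nu)}.$$
The saving does not depend on $k$, which contradicts SETH. ∎

## D Proof of Theorem 5.2

### D.1 A game with few extra bits

Let $\Sigma=\mathbb F_2^3$. In a *game*, bits $z_1,\dots,z_N$ are set publicly in order. Each is set either by the agent or by a fair coin, according to a fixed schedule. A *test* is a conjunction of literals and one equation $\sum_jz_ja_j=a_0$ with coefficients in $\Sigma$. The agent wins if at least one of $M$ given tests holds. The value of the game is the largest probability of winning.

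**Lemma D.1.** *For fixed $k$, a $k$-CNF on $\nu$ variables can be converted in polynomial time into a game with $N=\nu+O(\sqrt\nu\log\nu)$ and $M=\mathrm{poly}(\nu)$. The value is $1$ if the formula is satisfiable, and at most $1/4$ otherwise.*

*Proof.* Regard the clauses as $m\le(2\nu)^k$ distinct ordered $k$-tuples of literals. Put $h=\lceil\sqrt{2\nu}\rceil$. Let $\mathbb F$ be the smallest field of characteristic two with $|\mathbb F|\ge8(m+4kh)$, and encode its elements in an $\mathbb F_2$-basis.

Choose $I\subseteq\mathbb F$ of size $h$. Identify the literals with distinct points of $I^2$, so that clauses become points of $I^{2k}$. Every function $I^j\to\mathbb F$ has a unique polynomial extension of degree below $h$ in each variable, and the extension depends linearly on the function.

For an assignment $u$, let $\Lambda_u$ extend the indicator of the false literals. For $\rho\in\mathbb F$, let $\Phi_\rho$ extend the function that equals $\rho^j$ at clause $j$ and zero elsewhere. The polynomial
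$$g(\zeta)=\Phi_\rho(\zeta)\prod_{i=1}^k\Lambda_u(\zeta_{2i-1},\zeta_{2i})$$
has degree below $2h$ in each variable, and
$$\sum_{\zeta\in I^{2k}}g(\zeta)=\sum_{j:\ u\text{ violates clause }j}\rho^j.\tag{1}$$

The game has four steps.

1. The agent writes $u$, and then coins choose $\rho$.
2. For $j=1,\dots,2k$, the agent writes a univariate polynomial $g_j$ of degree below $2h$, and then coins choose $\zeta_j\in\mathbb F$.
3. The agent writes $\lambda_1,\dots,\lambda_k\in\mathbb F$.
4. Coins choose a binary matrix $B$ with three rows and $(3k+1)\log_2|\mathbb F|$ columns.

Let $e$ be the bit vector listing the following $3k+1$ residuals:
$$\sum_{a\in I}g_1(a),\qquad \sum_{a\in I}g_j(a)-g_{j-1}(\zeta_{j-1})\quad(2\le j\le2k),$$
$$g_{2k}(\zeta_{2k})-\Phi_\rho(\zeta)\prod_i\lambda_i,\qquad \lambda_i-\Lambda_u(\zeta_{2i-1},\zeta_{2i})\quad(1\le i\le k).$$
The agent wins if $Be=0$.

The tuple $(\rho,\zeta,\lambda,B)$ has $O(\log\nu)$ bits. Once literals fix this tuple, $Be$ is an $\mathbb F_2$-affine function of the remaining bits. So the winning condition is a disjunction of polynomially many tests. The bound on $N$ follows from the four steps.

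Define the true partial sums $g_j^*(T)=\sum_{a\in I^{2k-j}}g(\zeta_1,\dots,\zeta_{j-1},T,a)$. With a satisfying assignment, the agent obtains $e=0$ by writing $g_j=g_j^*$ and the true values $\lambda_i$.

Suppose the formula is unsatisfiable. Then (1) vanishes with probability at most $m/|\mathbb F|$. If it does not vanish and $e=0$, then $g_1\ne g_1^*$. Let $j$ be the last index with $g_j\ne g_j^*$. The residual equations give $g_j(\zeta_j)=g_j^*(\zeta_j)$. For each fixed $j$, both polynomials are determined before $\zeta_j$ is drawn, so such a coincidence has probability at most $2h/|\mathbb F|$. Hence
$$\Pr(e=0)\le(m+4kh)/|\mathbb F|\le1/8.$$
If $e\ne0$, then $Be=0$ with probability $1/8$. The value is at most $1/4$. ∎

### D.2 Selecting a test by timing

Fix a constant $b$, to be chosen later. Pad $z$ with zeros and divide it into $w=\lceil N/b\rceil$ strings $z^{(i)}$ of $b$ bits. We keep these in $w$ *registers*. Each register is a directed path, and there are no edges between the paths.

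Adjoin an absorbing element $\infty$ to $(\Sigma,+)$. For test $\tau$, define $f_{\tau,i}(z^{(i)})=\infty$ if register $i$ violates one of the test's literals. Otherwise, let it be that register's share of $\sum_jz_ja_j$, with $a_0$ added when $i=1$. Then test $\tau$ holds exactly when $\sum_if_{\tau,i}(z^{(i)})=0$.

Let
$$\mathcal M=(\Sigma\cup\{\infty\})\times\Sigma\times2^\Sigma.$$
This is a commutative monoid under addition in the first two coordinates and union in the third. Call an element *accepting* if it has the form $(0,\xi,\{\xi\})$.

A register has its state in $\{0,1\}^b\sqcup\mathcal M$ and its action $y$ in $\Sigma$. It starts at $0^b$. The first $N$ transitions play the game. Each sets one bit of one register, either to a fair coin or to the first bit of that register's action. Then, for $\tau=1,\dots,M$, every register $i$ makes two transitions.

- **Fire.** If the state is $x\in\{0,1\}^b$ and $y\neq0$, move to $(f_{\tau,i}(x),\xi_i,\emptyset)$, where $\xi_i\in\Sigma$ is fresh and uniform.
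- **Echo.** If the state is $(a,\xi,\emptyset)$, move to $(a,\xi,\{y\})$.

In all other cases the state is unchanged. The *summary* of a register is its final state if it has fired, and $(\infty,0,\emptyset)$ otherwise.

**Lemma D.2.** *If the game has value $1$, the agent can make the sum of the summaries accepting with probability $1$. If the game has value at most $1/4$, no policy does so with probability above $3/8$.*

*Proof.* After winning the game, the agent fires all registers at a test that holds. It then sees all the $\xi_i$ and echoes $\sum_i\xi_i$ in every register. The sum of the summaries is accepting.

For the second claim, condition on a history after $N$ transitions in which the game has been lost. Acceptance requires every register to fire. If all fire at the same test, the first coordinate of the sum is nonzero.

Otherwise, one of the disjoint events $E_\tau$ occurs. Here $E_\tau$ says that some register fired before test $\tau$, at least one has not yet fired, and the action at test $\tau$ fires all that remain. This event is determined before the new values $\xi_i$ are drawn. On $E_\tau$, an earlier register's echo is already fixed, while $\sum_i\xi_i$ is conditionally uniform. Acceptance requires the two to agree, which has conditional probability $1/8$.

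The total probability of acceptance is therefore at most $1/4+1/8$. ∎

### D.3 Collecting the summaries on an arbitrary block

Choose a block $C$ of $G_w$ whose front has $w$ nodes. Stretch the layer of that front into paths of $N+2M$ edges, and use the $w$ paths from the front as registers. Identify the front of $C$ with the last nodes of these paths.

The registers need not have a common descendant. We therefore let the agent supply the partial sums, and check them locally.

Choose a rooted spanning tree $\mathcal T$ of the undirected graph $C$. Each node has at most $2d$ incident edges. Its action proposes an element of $\mathcal M$ for each incident edge of $\mathcal T$. Let $o_v$ be the register's summary if $v$ is in the front, and the identity of $\mathcal M$ otherwise.

Outside the front, the state of a node is the list of its parents' actions if all its parents *pass*, and $\bot$ otherwise. A node $v$ passes if the following three conditions hold.

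1. Its state is not $\bot$.
2. On every edge of $\mathcal T$ that joins it to one of its parents in the graph, its proposal equals the parent's proposal, as recorded in its state.
3. The sum of $o_v$ and its proposals on edges leading away from the root of $\mathcal T$ equals its proposal on the edge leading towards the root. If $v$ is the root, this sum must instead be accepting.

Passing depends only on the node's own state and action. Let $\sigma_C\le\sigma_w$ be the number of sinks in $C$. Each of them earns $1/\sigma_C$ if it passes. All other rewards are zero.

If the sum of the summaries is accepting, the agent can propose the true subtree sums and earn $1$.

Conversely, suppose all sinks of $C$ pass. A failure propagates to all descendants, so every node of $C$ passes. The two proposals on each edge of $\mathcal T$ then agree. By induction on $\mathcal T$, they equal the true subtree sums, so the total is accepting. Thus a total that is not accepting yields return at most $1-1/\sigma_C$.

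By Lemmas D.1 and D.2, $V^*=1$ if the formula is satisfiable. Otherwise,
$$V^*\le1-\frac5{8\sigma_C}\le1-\frac1{2\sigma_w}.$$

### D.4 Shared tables and running time

Give each node a tagged copy of $\Sigma\times\mathcal M^{2d}$ as its action space. Registers use the first coordinate, and nodes of $C$ use the others. The tags are as follows.

- A register node before the end of its path is tagged with the rule for its next transition. For a firing step, the tag includes the function $f_{\tau,i}:\{0,1\}^b\to\Sigma\cup\{\infty\}$, but not the indices $\tau,i$.
- A node of $C$ is tagged with its passing predicate and with whether it is a sink.
- Every other node is tagged *off*.

A node with an off parent takes state $0^b$, and so does every first-layer node. Each transition table is now determined by the parents' tags, and each reward table by the node's own tag.

The state space consists of $\{0,1\}^b$, $\mathcal M$, the symbol $\bot$, and lists of at most $d$ untagged actions. Hence $XY\le2^{b+c_d}$, where $c_d$ depends only on $d$. There are finitely many functions and predicates on these spaces. The collection of tags and transition tables therefore depends only on $b$ and $d$, and not on $k$, the formula or the graph.

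Choose $b$ so that $(1-\delta)(1+c_d/b)\le1-\delta/2$. For each fixed $k$, the instance has size $\mathrm{poly}(\nu)$ and is built in polynomial time. The excluded algorithm would decide $k$-SAT in time
$$2^{(1-\delta)(b+c_d)\lceil N/b\rceil}\,\mathrm{poly}(\nu)\le2^{(1-\delta/2)\nu+o(\nu)}$$
for every $k$. This contradicts SETH. ∎
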